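# A NOTE ON THE WASSERSTEIN-2 ERROR OF LANGEVIN MONTE CARLO: HESSIAN OSCILLATION IN PLACE OF THE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpest available bound on the Wasserstein error of Langevin Monte Carlo for smooth, strongly log-concave targets exceeds the Gaussian rate by the square root of the condition number. We show that the condition number can be replaced by a quantity that measures only how much the Hessian varies. For non-Gaussian perturbations of the spiked Gaussian model, this lowers the dimension dependence from $p$ to the optimal $p^{1/2}$. Under mild conditions on two matrices $A\preccurlyeq B$, we also determine, up to universal constants, the worst-case bias over all potentials whose Hessian lies between them.

## 1 Introduction

Let $\pi\propto e^{-f}$ be a probability density on $\mathbb R^p$. Langevin Monte Carlo (LMC) with step size $h>0$ is the Markov chain
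$$\vartheta_{k+1}=\vartheta_k-h\nabla f(\vartheta_k)+\sqrt{2h}\,\xi_{k+1},$$
where the $\xi_k$ are i.i.d. standard Gaussian vectors, independent of $\vartheta_0$. Suppose that the spectrum of $\nabla^2f$ lies in $[m,M]$, with $m>0$. Write $\varkappa=M/m$ for the condition number and $M_{\sf av}=p^{-1}\mathbf E_\pi[\operatorname{tr}\nabla^2f]$ for the average smoothness.

Durmus & Moulines (2019) bounded the Wasserstein-2 discretization error by a multiple of $\varkappa\sqrt{hp}$, and Durmus et al. (2019) reduced this to $\sqrt{\varkappa hp}$. Dalalyan & Karagulyan (2026) replaced $M$ in the latter bound by a coordinatewise average. Pedrotti & Whalley (2026) obtained $h\sqrt{\varkappa Mp}$, which is linear in $h$ and needs no third derivative. Our starting point is Theorem 1 of Anonymous (2026), which gives $3.6\,h\sqrt{\varkappa M_{\sf av}p}$ for $h\le1/(m+M)$. For Gaussian targets the true order is $h\sqrt{M_{\sf av}p}$ (see also Perbost et al., 2026), and that paper asks whether $\varkappa$ is needed.

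Other bounds are available when the Hessian is $M_2$-Lipschitz. Dalalyan & Karagulyan (2019) obtain the order $h\varkappa\sqrt{Mp}+hM_2p/m$, and Chen, Pedrotti & Whalley (2026) obtain $h\sqrt{Mp}+h\sqrt\varkappa\,M_2p/m$. Neither gives the Gaussian rate when $M_2=0$.

We show that the excess over the Gaussian rate is caused by the variation of the Hessian. If $A\preccurlyeq\nabla^2f\preccurlyeq B$ and $\omega=\|B-A\|_{\rm op}$, then $\varkappa$ can be replaced by $1+\omega/m$, with the same constant $3.6$. A finer form of the bound uses the whole pair $(A,B)$ and is matched by a lower bound at every step size $h<1/M$. The same theorem improves both Lipschitz-Hessian bounds to $h\sqrt{M_{\sf av}p}+hM_2p/m$.

**Table 1.** Orders of the discretization error. The perturbed spiked model is $f(x)=\frac12x^\top(I+\mathbb 1_p\mathbb 1_p^\top)x+g(x)$, for any $g$ with $0\preccurlyeq\nabla^2g\preccurlyeq I$.

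| Reference | General bound | Perturbed spiked model |
|---|---|---|
| Durmus et al. (2019) | $(\varkappa hp)^{1/2}$ | $h^{1/2}p$ |
| Pedrotti & Whalley (2026) | $h(\varkappa Mp)^{1/2}$ | $hp^{3/2}$ |
| Anonymous (2026) | $h(\varkappa M_{\sf av}p)^{1/2}$ | $hp$ |
| This note | $h\{(1+\omega/m)M_{\sf av}p\}^{1/2}$ | $hp^{1/2}$ |

**Notation.** The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\sf F}$. We write $\preccurlyeq$ for the semidefinite order, $\Delta$ for the Laplacian, $\mathsf W_2$ for the Wasserstein-2 distance, and $\|X\|_{\mathbb L_2}^2=\mathbf E\|X\|^2$. The law of $\vartheta_k$ is $\nu_k$. For $h<1/M$, the LMC kernel is a strict $\mathsf W_2$-contraction, and $\pi_h$ denotes its invariant law. A potential is *regular* if it is strongly convex and $C^\infty$, with bounded derivatives of every order $\ge2$.

## 2 Main results and discussion

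Fix symmetric matrices $0\prec A\preccurlyeq B$, which need not commute. Let $\mathcal F(A,B)$ be the set of twice differentiable $f$ with $A\preccurlyeq\nabla^2f\preccurlyeq B$ everywhere. Put
$$D=B-A,\qquad m=\lambda_{\min}(A),\qquad M=\lambda_{\max}(B),\qquad\omega=\|D\|_{\rm op}\le M-m .$$
We measure the size of the class by the value of a convex program:
$$\mathcal T=\mathcal T(A,B)=\max\big\{\operatorname{tr}(YD):\ 0\preccurlyeq Y\preccurlyeq I,\ \ \|YD^{1/2}B^{-1/2}\|_{\sf F}\le1\big\}.\tag{1}$$
Let $M_2\in[0,\infty]$ be the Lipschitz constant of $\nabla^2f$ for the operator norm, possibly infinite, and set
$$\Gamma=\min\big\{\sqrt{\omega M_{\sf av}p},\ \ \mathcal T,\ \ 3M_2p/\sqrt m\big\}.$$

**Theorem 1.** *Let $f\in\mathcal F(A,B)$ and $0<h<1/M$. For every $k\ge0$,*
$$\mathsf W_2(\nu_k,\pi)\le(1-mh)^k\,\mathsf W_2(\nu_0,\pi)+2.7\,h\sqrt{M_{\sf av}p}+2.3\,\frac{h\,\Gamma}{\sqrt m}.\tag{2}$$
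*In particular,*
$$\mathsf W_2(\nu_k,\pi)\le(1-mh)^k\,\mathsf W_2(\nu_0,\pi)+3.6\,h\sqrt{(1+\omega/m)\,M_{\sf av}\,p}.\tag{3}$$

The crudest choice, $A=mI$ and $B=MI$, turns (3) into the theorem of Anonymous (2026). The choice $A=B$ gives the Gaussian rate, and this rate persists whenever $\omega=O(m)$, however large $\varkappa$ is.

The next result shows that $\mathcal T$ is the right quantity. Let $\omega'$ be the second largest eigenvalue of $D$, counted with multiplicity.

**Theorem 2.** *Let $p\ge2$. Assume either that $\omega\le m$, or that*
$$D\succcurlyeq m\,uu^\top\text{ for some unit vector $u$ with }Au=mu,\qquad\text{and}\qquad\omega\le\max\{2\omega',\,\mathcal T/3\}.\tag{4}$$
*Then, for a universal constant $c>0$ and every $0<h<1/M$,*
$$c\,h\Big(\sqrt{\operatorname{tr}B}+\frac{\mathcal T}{\sqrt m}\Big)\le\sup_{f\in\mathcal F(A,B)}\mathsf W_2(\pi_h,\pi)\le2.7\,h\Big(\sqrt{\operatorname{tr}B}+\frac{\mathcal T}{\sqrt m}\Big).$$

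Condition (4) says that the curvature may vary in a flattest direction, and that no single eigenvalue of $D$ dominates. We do not claim sharpness when the assumption of Theorem 2 fails, and we have not optimized $c$.

The quantity $\mathcal T$ can be estimated from eigenvalues.

**Proposition 1.** *Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $B$, with eigenvalues $b_1\ge\dots\ge b_p$, and let $\omega_j=u_j^\top Du_j$. Then*
$$\mathcal T\le\mathcal T_0:=\min_{0\le r\le p}\Big\{\sum_{j\le r}\omega_j+\Big(\sum_{j>r}\omega_jb_j\Big)^{1/2}\Big\}.$$
*If $D$ is diagonal in this basis, then $\mathcal T\ge\frac34\mathcal T_0$.*

When $B=A+\omega I$, the assumption of Theorem 2 always holds. Hence, for every $p\ge2$, $A\succ0$, $\omega\ge0$ and $h<1/M$, up to universal constants,
$$\sup_{f\in\mathcal F(A,A+\omega I)}\mathsf W_2(\pi_h,\pi)\ \asymp\ h\Big(\sum_{j}b_j\Big)^{1/2}+\frac h{\sqrt m}\min_{0\le r\le p}\Big\{r\omega+\Big(\omega\sum_{j>r}b_j\Big)^{1/2}\Big\}.$$
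Thus each spike of the spectrum adds at most $h\omega/\sqrt m$ to the last term, whatever its height. For example, let $A=I+\lambda vv^\top$ with $\|v\|=1$ and $\lambda\ge0$, and let $\omega\ge1$. The worst-case bias is then of order $h(\sqrt\lambda+\omega\sqrt p)$, while $h\sqrt{\varkappa M_{\sf av}p}$ is at least $h\lambda$.

At the other extreme, $A=mI$ and $\omega\ge m$ give the order $h\sqrt{\varkappa Mp}$. So $\varkappa$ cannot be removed if only $m$ and $M$ are known.

## 3 Key lemmas

We compare LMC with a stationary chain that has exactly the same drift. The local errors are then martingale increments, whose squared norms add. This way of accumulating errors comes from Pedrotti & Whalley (2026), who reach it through a Poisson corrector.

Our reference law is built from the inverse Moreau envelope of $f$. In the associated coordinates, LMC becomes the trapezoidal scheme, which is known to be exact for Gaussian targets (Wibisono, 2018; Hodgkinson et al., 2021).

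For a regular potential $F$, let $\rho\propto e^{-F}$, let $S_t(z)=z+t\nabla F(z)$, and let $\mu_t$ be the image of $\rho$ under $S_t$. Define
$$\Omega(F)=\sup\mathbf E\|\nabla^2F(Z)-\nabla^2F(Z')\|_{\sf F}^2,$$
where the supremum is over all couplings of $Z\sim\rho$ and $Z'\sim\rho$. The first lemma moves $\mu_{-\tau}$ to $\mu_\tau$ by nearly Gaussian noise. Its proof is in the spirit of the martingale embeddings of Eldan et al. (2020).

**Lemma 1.** *Let $F$ be regular and let $\tau>0$ satisfy $\tau\sup_z\|\nabla^2F(z)\|_{\rm op}<1$. Let $X\sim\mu_{-\tau}$ be measurable with respect to a $\sigma$-algebra $\mathscr F$. On an extension of the probability space, there exist a standard Gaussian vector $\xi$ independent of $\mathscr F$ and a random vector $N$ such that*
$$X+2\sqrt\tau\,\xi+N\sim\mu_\tau,\qquad\mathbf E[N\mid\mathscr F]=0,\qquad\|N\|_{\mathbb L_2}^2\le\tau^3\,\Omega(F)/6 .$$

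Call a symmetric matrix $Q$ *admissible* for $(A,B)$ if
$$-D\preccurlyeq Q\preccurlyeq D\qquad\text{and}\qquad\operatorname{tr}(QP)\le\|D^{1/2}PB^{1/2}\|_{\sf F}\quad\text{for all }P\in\mathbb R^{p\times p}.$$

**Lemma 2.** *(a) $\mathcal T$ is the largest trace of an admissible matrix.*

*(b) $\|D\|_{\sf F}\le\mathcal T$.*

*(c) Let $0\prec A'\preccurlyeq B'$, $J\succ0$ and $0<\lambda\le1$. If $B'\preccurlyeq JBJ$ and $B'-A'\preccurlyeq\lambda^2JDJ$, then $\mathcal T(A',B')\le\lambda\|J\|_{\rm op}^2\,\mathcal T(A,B)$.*

**Lemma 3.** *Let $F\in\mathcal F(A,B)$ be regular, with $L_2$-Lipschitz Hessian. Then*
$$\max\{\operatorname{Var}_\rho(\Delta F),\ \Omega(F)\}\le\min\big\{2\omega\,\mathbf E_\rho\|\nabla F\|^2,\ \ 2\mathcal T^2,\ \ 4L_2^2p^2/m\big\}.$$

## 4 Proofs of the key lemmas

We use two standard facts about regular potentials. The first is integration by parts, $\mathbf E_\rho[\nabla F^\top b]=\mathbf E_\rho[\operatorname{div}b]$. It gives $\mathbf E_\rho\nabla F=0$ and $\mathbf E_\rho[\nabla F\nabla F^\top]=\mathbf E_\rho\nabla^2F$. The second is the inequality of Brascamp & Lieb (1976):
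$$\operatorname{Var}_\rho(\psi)\le\mathbf E_\rho\big[\nabla\psi^\top(\nabla^2F)^{-1}\nabla\psi\big].\tag{5}$$

*Proof of Lemma 1.* For $|t|\le\tau$, the map $S_t$ is the gradient of a strongly convex function, hence a diffeomorphism. The matrix field $a_t=I+t\,\nabla^2F\circ S_t^{-1}$ is smooth, bounded and uniformly positive definite, with bounded space derivatives of all orders. For $\psi\in C^2$ with bounded first and second derivatives, integration by parts gives
$$\frac{d}{dt}\mathbf E_{\mu_t}\psi=\mathbf E_\rho\big[\nabla F^\top(\nabla\psi\circ S_t)\big]=\mathbf E_{\mu_t}\operatorname{tr}(a_t\nabla^2\psi).\tag{6}$$

Take a Brownian motion $W$ on $[-\tau,\tau]$, independent of $\mathscr F$, and solve
$$dL_t=\sqrt2\,a_t(L_t)^{1/2}\,dW_t,\qquad L_{-\tau}=X.$$
We claim that $L_t\sim\mu_t$. Fix $t_1$ and $\psi\in C_c^\infty$. The function $U(t,y)=\mathbf E[\psi(L_{t_1})\mid L_t=y]$ is $C^{1,2}$ with bounded derivatives, and it solves the backward equation $\partial_tU+\operatorname{tr}(a_t\nabla^2U)=0$. By (6), $\mathbf E_{\mu_t}U(t,\cdot)$ is constant on $[-\tau,t_1]$. Its endpoint values are $\mathbf E\psi(L_{t_1})$ and $\mathbf E_{\mu_{t_1}}\psi$, which proves the claim.

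Put $H_t=\nabla^2F(S_t^{-1}(L_t))$, so that $a_t(L_t)=I+tH_t$. Define a second martingale, which at positive times replays the Hessians met at negative times:
$$\zeta_t=\sqrt2\int_{-\tau}^t(I+rH_{-|r|})^{1/2}\,dW_r .$$
The integrand is adapted. Since $r\mapsto rH_{-|r|}$ is odd, the terminal quadratic variation is $\langle\zeta\rangle_\tau=4\tau I$. For $\theta\in\mathbb R^p$, the process $\exp(i\theta^\top\zeta_t+\frac12\theta^\top\langle\zeta\rangle_t\theta)$ is a bounded martingale. Therefore $\mathbf E[e^{i\theta^\top\zeta_\tau}\mid\mathscr F]=e^{-2\tau\|\theta\|^2}$, and $\xi=\zeta_\tau/(2\sqrt\tau)$ is standard Gaussian and independent of $\mathscr F$.

The remainder
$$N=L_\tau-X-\zeta_\tau=\sqrt2\int_0^\tau\big\{(I+tH_t)^{1/2}-(I+tH_{-t})^{1/2}\big\}\,dW_t$$
is centered given $\mathscr F$. For symmetric $K,K'\succcurlyeq I$, we have $K^2-K'^2=K(K-K')+(K-K')K'$. Taking the inner product with $K-K'$ shows that $\|K-K'\|_{\sf F}\le\frac12\|K^2-K'^2\|_{\sf F}$. Since $S_t^{-1}(L_t)\sim\rho$ for every $t$, Itô's isometry gives
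$$\|N\|_{\mathbb L_2}^2\le\tfrac12\int_0^\tau t^2\,\Omega(F)\,dt=\tau^3\,\Omega(F)/6.\qquad\square$$

*Proof of Lemma 2.* (a) Let $Y$ be feasible in (1) and put $Q=D^{1/2}YD^{1/2}$. Then $0\preccurlyeq Q\preccurlyeq D$, and by the Cauchy–Schwarz inequality,
$$\operatorname{tr}(QP)=\operatorname{tr}\big(B^{-1/2}D^{1/2}Y\cdot D^{1/2}PB^{1/2}\big)\le\|D^{1/2}PB^{1/2}\|_{\sf F}.$$
So $Q$ is admissible, with trace $\operatorname{tr}(YD)$.

Conversely, let $Q$ be admissible. Since $-D\preccurlyeq Q\preccurlyeq D$, we can write $Q=D^{1/2}YD^{1/2}$, where $Y$ is symmetric, $\|Y\|_{\rm op}\le1$, and the range of $Y$ lies in that of $D$. Choose $P$ with $D^{1/2}P=YD^{1/2}B^{-1}$. Admissibility then reads $\|YD^{1/2}B^{-1/2}\|_{\sf F}^2\le\|YD^{1/2}B^{-1/2}\|_{\sf F}$. This norm depends on $Y$ only through $Y^2$. Hence $|Y|$ is feasible, and $\operatorname{tr}Q\le\operatorname{tr}(|Y|D)\le\mathcal T$.

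(b) If $D\neq0$, the matrix $Q=D^2/\|D\|_{\sf F}$ satisfies $0\preccurlyeq Q\preccurlyeq D$ and $\operatorname{tr}(QP)\le\|D^{1/2}PD^{1/2}\|_{\sf F}$. It is admissible because $D\preccurlyeq B$, and its trace is $\|D\|_{\sf F}$.

(c) By the proof of (a), some $Q'\succcurlyeq0$ is admissible for $(A',B')$ and has trace $\mathcal T(A',B')$. The expression $\|D^{1/2}PB^{1/2}\|_{\sf F}^2=\operatorname{tr}(P^\top DPB)$ is nondecreasing in $D$ and in $B$. Hence $\operatorname{tr}(Q'P)\le\lambda\|D^{1/2}JPJB^{1/2}\|_{\sf F}$ for all $P$. Also $Q'\preccurlyeq\lambda^2JDJ$. It follows that $Q=\lambda^{-1}J^{-1}Q'J^{-1}$ is admissible for $(A,B)$, and $\operatorname{tr}Q'\le\lambda\|J\|_{\rm op}^2\operatorname{tr}Q$. $\square$

*Proof of Lemma 3.* We use the classical $L^2$ method; see Xin & Zhang (2026) for another application to Langevin bias. Let $\mathfrak L\psi=\Delta\psi-\nabla F^\top\nabla\psi$. For $\psi\in C_c^\infty$, Bochner's identity states that
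$$\mathbf E_\rho(\mathfrak L\psi)^2=\mathbf E_\rho\|\nabla^2\psi\|_{\sf F}^2+\mathbf E_\rho[\nabla\psi^\top\nabla^2F\,\nabla\psi].$$
Moreover, these functions $\mathfrak L\psi$ are dense among the centered functions of $L^2(\rho)$ (Cordero-Erausquin et al., 2004).

Put $G=\nabla^2F-A$, so that $0\preccurlyeq G\preccurlyeq D$ and $G\preccurlyeq\nabla^2F$. Fix a matrix $P$ and let $w=\operatorname{tr}(GP)$. Third derivatives are symmetric, so $\partial_kw=\sum_j\partial_j(GP)_{kj}$. Two integrations by parts give
$$-\mathbf E_\rho[w\,\mathfrak L\psi]=\mathbf E_\rho[\nabla w^\top\nabla\psi]=\mathbf E_\rho[\nabla\psi^\top GP\nabla F]-\mathbf E_\rho\operatorname{tr}(GP\nabla^2\psi).$$
Write $G=G^{1/2}G^{1/2}$ in the first term on the right. The Cauchy–Schwarz inequality, Bochner's identity and density then yield
$$\operatorname{Var}_\rho(\operatorname{tr}GP)\le\mathbf E_\rho\|GP\|_{\sf F}^2+\mathbf E_\rho[\nabla F^\top P^\top GP\nabla F].\tag{7}$$
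Also, $\operatorname{tr}(G(z)G(z'))\ge0$ for all $z,z'$, so
$$\Omega(F)\le2\,\mathbf E_\rho\|G\|_{\sf F}^2.\tag{8}$$

*First bound.* We have $\mathbf E_\rho\|G\|_{\sf F}^2\le\omega\,\mathbf E_\rho\Delta F=\omega\,\mathbf E_\rho\|\nabla F\|^2$. Apply (8), and (7) with $P=I$.

*Second bound.* For $\Omega(F)$, combine (8) with $\|G\|_{\sf F}\le\|D\|_{\sf F}\le\mathcal T$. For the variance, we first show that
$$\operatorname{Var}_\rho(\operatorname{tr}GP)\le2\|D^{1/2}PB^{1/2}\|_{\sf F}^2.\tag{9}$$
Neither side changes if we replace $F$ by $F(B^{-1/2}\,\cdot)$, transform $A$ and $B$ accordingly, and replace $P$ by $B^{1/2}PB^{1/2}$. So we may assume $B=I$. Then $G^2\preccurlyeq G\preccurlyeq D$ and $\mathbf E_\rho[\nabla F\nabla F^\top]\preccurlyeq I$. Each term on the right of (7) is thus at most $\operatorname{tr}(P^\top DP)$, which proves (9).

Now let $\chi$ be centered with unit variance under $\rho$, and put $Q=\mathbf E_\rho[\chi G]/\sqrt2$. Then $-D\preccurlyeq Q\preccurlyeq D$, and (9) shows that $Q$ is admissible. By Lemma 2(a), $\operatorname{Cov}_\rho(\chi,\Delta F)=\sqrt2\operatorname{tr}Q\le\sqrt2\,\mathcal T$. Take the supremum over $\chi$.

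*Third bound.* Both $\|\nabla\Delta F\|^2$ and $\sum_k\|\partial_k\nabla^2F\|_{\sf F}^2$ are at most $L_2^2p^2$. Apply (5), together with $\Omega(F)\le4\sum_{i,j}\operatorname{Var}_\rho(\partial^2_{ij}F)$. $\square$

## 5 Proof of Theorem 1

Until the last step, $f$ is regular. Set $\tau=h/2$ and $q_s=(1-sM)^{-1}$ for $0\le s\le\tau$. Since $\tau M<1/2$,
$$q_s<2,\qquad\int_0^\tau q_s\,ds\le h\log2,\qquad\int_0^\tau q_s^2\,ds\le h.\tag{10}$$

**Step 1: a path of potentials.** The map $\Psi_s(x)=x-s\nabla f(x)$ is a diffeomorphism. Define $F_s$ by
$$F_s(\Psi_s(x))=f(x)-\tfrac s2\|\nabla f(x)\|^2,$$
and let $\rho_s\propto e^{-F_s}$, so that $\rho_0=\pi$. Differentiating in $x$ and in $s$ gives
$$\nabla F_s\circ\Psi_s=\nabla f,\qquad\nabla^2F_s\circ\Psi_s=\big((\nabla^2f)^{-1}-sI\big)^{-1},\qquad\partial_sF_s=\tfrac12\|\nabla F_s\|^2.\tag{11}$$
The $F_s$ are regular, uniformly in $s$, and $F_s\ge f$. This justifies differentiating under the integrals below.

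By (11), $F_s\in\mathcal F(A_s,B_s)$, where $A_s=(A^{-1}-sI)^{-1}\succcurlyeq A$ and $B_s=(B^{-1}-sI)^{-1}\preccurlyeq Mq_sI$. Let $J=(I-sB)^{-1}$ and $J'=(I-sA)^{-1}$. The resolvent identity gives
$$B_s-A_s=JDJ'=JDJ-sJDJ'DJ\preccurlyeq JDJ .$$
Moreover, $B_s=BJ\preccurlyeq JBJ$ and $\|J\|_{\rm op}=q_s$. Hence $\|B_s-A_s\|_{\rm op}\le q_s^2\omega$, and Lemma 2(c) gives $\mathcal T(A_s,B_s)\le q_s^2\mathcal T$. Since $\Psi_s^{-1}$ is $q_s$-Lipschitz, the resolvent identity also shows that $\nabla^2F_s$ is $q_s^3M_2$-Lipschitz.

Next, let $\iota(s)=\mathbf E_{\rho_s}\|\nabla F_s\|^2$, so that $\iota(0)=M_{\sf av}p$. By (11),
$$\iota'(s)=2\,\mathbf E_{\rho_s}[\nabla F_s^\top\nabla^2F_s\nabla F_s]-\tfrac12\operatorname{Var}_{\rho_s}(\|\nabla F_s\|^2)\le2Mq_s\,\iota(s).$$
Integrating gives $\iota(s)\le q_s^2M_{\sf av}p$. Inserting these estimates in Lemma 3, and using $4q_s^2\le18$ for its third bound, we obtain
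$$\max\{\operatorname{Var}_{\rho_s}(\Delta F_s),\ \Omega(F_s)\}\le2q_s^4\,\Gamma^2.\tag{12}$$

**Step 2: the reference law.** For smooth $\psi$ with bounded derivatives, (11) and integration by parts give
$$\frac d{ds}\mathbf E_{\rho_s}\psi=-\tfrac12\operatorname{Cov}_{\rho_s}(\|\nabla F_s\|^2,\psi)=-\tfrac12\mathbf E_{\rho_s}[\nabla F_s^\top\nabla\psi]-\tfrac12\operatorname{Cov}_{\rho_s}(\Delta F_s,\psi).\tag{13}$$
By (5) and (12),
$$\Big|\frac d{ds}\mathbf E_{\rho_s}\psi\Big|\le v(s)\,\big(\mathbf E_{\rho_s}\|\nabla\psi\|^2\big)^{1/2},\qquad v(s)=\frac{q_s}2\sqrt{M_{\sf av}p}+\frac{q_s^2\,\Gamma}{\sqrt{2m}}.$$
The Riesz representation theorem in $L^2(v(s)\,ds\,\rho_s(dx))$ therefore provides a vector field $V_s$ with $\partial_s\rho_s+\operatorname{div}(\rho_sV_s)=0$ and $\int_0^\tau\|V_s\|_{L^2(\rho_s)}\,ds\le\int_0^\tau v(s)\,ds$. For any solution of this continuity equation, $\mathsf W_2(\rho_0,\rho_\tau)\le\int_0^\tau\|V_s\|_{L^2(\rho_s)}\,ds$ (Ambrosio et al., 2008, Theorem 8.3.1).

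From now on, $F=F_\tau$ and $\rho=\rho_\tau$, with $S_t$ and $\mu_t$ as in Section 3. The reference law is $\hat\pi=\mu_\tau$. Its definition gives $\mathsf W_2(\rho,\hat\pi)\le\tau\sqrt{\iota(\tau)}\le h\sqrt{M_{\sf av}p}$. Using (10), we conclude that
$$\mathsf W_2(\pi,\hat\pi)\le1.35\,h\sqrt{M_{\sf av}p}+0.71\,h\Gamma/\sqrt m.\tag{14}$$

**Step 3: the coupling.** By (11), $S_\tau(\Psi_\tau(x))=x$ and $S_{-\tau}(\Psi_\tau(x))=x-h\nabla f(x)$. The gradient step therefore maps $\hat\pi$ exactly to $\mu_{-\tau}$. Lemma 1 applies because $\tau Mq_\tau<1$, and (12) gives $\Omega(F)\le32\Gamma^2$.

We may assume that $\mathsf W_2(\nu_0,\pi)<\infty$. Couple $X_0\sim\hat\pi$ optimally with $\vartheta_0$, and apply Lemma 1 repeatedly, with $\mathscr F$ generated by the whole past. This produces
$$X_{k+1}=X_k-h\nabla f(X_k)+\sqrt{2h}\,\xi_{k+1}+N_{k+1}\sim\hat\pi .$$
Here $\xi_{k+1}$ is standard Gaussian and independent of the past, $N_{k+1}$ is centered given the past, and $\|N_{k+1}\|_{\mathbb L_2}^2\le\frac23h^3\Gamma^2$.

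Drive LMC by the same $\xi_k$, and put $\delta_k=X_k-\vartheta_k$. Then $\delta_{k+1}=(I-h\bar H_k)\delta_k+N_{k+1}$, where $\bar H_k=\int_0^1\nabla^2f(\vartheta_k+t\delta_k)\,dt$ lies between $A$ and $B$. By orthogonality,
$$\|\delta_{k+1}\|_{\mathbb L_2}^2\le\|(I-h\bar H_k)\delta_k\|_{\mathbb L_2}^2+\tfrac23h^3\Gamma^2.\tag{15}$$
Since $\|I-h\bar H_k\|_{\rm op}\le1-mh$ and $1-(1-mh)^2\ge mh$, iterating gives
$$\mathsf W_2(\nu_k,\hat\pi)\le(1-mh)^k\,\mathsf W_2(\nu_0,\hat\pi)+0.82\,h\Gamma/\sqrt m .$$
The triangle inequality and two applications of (14) prove (2). Inequality (3) follows from $\Gamma\le\sqrt{\omega M_{\sf av}p}$, the Cauchy–Schwarz inequality, and $2.7^2+2.3^2<3.6^2$.

We record one more consequence of (15) for Section 6. Take $\nu_0=\pi_h$, use $(I-h\bar H_k)^2\preccurlyeq I-hA$, and average over $k$. This gives $\inf_k\|A^{1/2}\delta_k\|_{\mathbb L_2}^2\le\frac23h^2\Gamma^2$. Hence, for smooth Lipschitz $\psi$,
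$$|\mathbf E_{\pi_h}\psi-\mathbf E_{\hat\pi}\psi|\le0.82\,h\,\Gamma\,\sup_x\|A^{-1/2}\nabla\psi(x)\|.\tag{16}$$

**Step 4: removing regularity.** For general $f\in\mathcal F(A,B)$, let $f_\alpha$ be its convolution with the $\mathcal N(0,\alpha I)$ density. Then $f_\alpha$ is regular, belongs to $\mathcal F(A,B)$, and has an $M_2$-Lipschitz Hessian. Furthermore,
$$0\le f_\alpha-f\le M\alpha p/2,\qquad\|\nabla f_\alpha-\nabla f\|\le M\sqrt{\alpha p}.$$
As $\alpha\to0$, the ratio of the two target densities tends to $1$ uniformly. Hence the targets converge in $\mathsf W_2$, and the quantities $M_{\sf av}p=\mathbf E_\pi\|\nabla f\|^2$ converge too. With a common starting point and common noise, the $k$th iterates differ by at most $khM\sqrt{\alpha p}$. We can therefore let $\alpha\to0$ in (2) and (3). $\square$

## 6 Proof of Theorem 2: the worst-case bias

The upper bound follows from (2) as $k\to\infty$, because $M_{\sf av}p\le\operatorname{tr}B$.

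For $f(x)=\frac12x^\top Bx$, the law $\pi_h$ is centered Gaussian with covariance $B^{-1}(I-hB/2)^{-1}$. Therefore
$$\mathsf W_2^2(\pi_h,\pi)=\sum_jb_j^{-1}\big\{(1-hb_j/2)^{-1/2}-1\big\}^2\ge h^2\operatorname{tr}(B)/16 .$$
This settles the case $\omega\le m$, since Lemma 2(a) with $P=I$ gives $\mathcal T\le\sqrt{\omega\operatorname{tr}B}$.

Assume now (4). Rescaling $x$ by $\sqrt m$ and $h$ by $m$, we may take $m=1$. It remains to find a potential whose bias is at least a universal multiple of $h\mathcal T$. We link the flat direction $u$ to the other directions through ridge functions, so that their overdispersion shifts the mean along $u$. Chen, Pedrotti & Whalley (2026) use ridge potentials to exhibit a large bias in the mean. Chen, Chewi, Lu & Zhang (2026) use a weakly confined coordinate in a lower bound for Heun's scheme.

**Step 1: the ridge directions.** Let $\Pi$ be the orthogonal projection onto $(D^{1/2}u)^\perp$. Put
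$$D'=D^{1/2}\Pi D^{1/2},\qquad\tilde B=A+D',\qquad R=uu^\top+D'.$$
Then $\tilde Bu=Ru=u$, and $R\preccurlyeq2D$ by (4). With $K=D^{1/2}A^{-1}D^{1/2}$, Woodbury's identity gives
$$\Phi:=D^{1/2}B^{-1}D^{1/2}=I-(I+K)^{-1},\qquad\Phi':=\Pi D^{1/2}\tilde B^{-1}D^{1/2}\Pi=I-(I+\Pi K\Pi)^{-1}.$$
Both matrices lie between $0$ and $I$. Their difference has rank at most $2$, because $K-\Pi K\Pi$ does.

We claim that there is a matrix $Y'=\Pi Y'\Pi$ with
$$0\preccurlyeq Y'\preccurlyeq I,\qquad\operatorname{tr}(Y'^2\Phi')\le3,\qquad\operatorname{tr}(Y'D)\ge\mathcal T/5.\tag{17}$$
There are two candidates.

- Take $Y'=\Pi Y\Pi$, with $Y$ optimal in (1). Then $\operatorname{tr}(Y'^2\Phi')\le\operatorname{tr}(Y^2\Phi')\le\operatorname{tr}(Y^2\Phi)+2\le3$. The difference $Y-Y'=(I-\Pi)Y+\Pi Y(I-\Pi)$ is a sum of two contractions of rank at most one, so $\operatorname{tr}(Y'D)\ge\mathcal T-2\omega$.
- Take $Y'=ee^\top$, where $e$ is a unit vector in the range of $\Pi$ with $e^\top De\ge\omega'$. Such a vector exists by the Courant–Fischer theorem. Then $\operatorname{tr}(Y'^2\Phi')\le1$ and $\operatorname{tr}(Y'D)\ge\omega'$.

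Condition (4) implies $\max\{\mathcal T-2\omega,\omega'\}\ge\mathcal T/5$, so one candidate satisfies (17).

Write $Y'=\sum_j\alpha_je_je_j^\top$, with $\alpha_j\in(0,1]$ and orthonormal $e_j$ in the range of $\Pi$. Put $w_j=D^{1/2}e_j$ and discard the indices with $w_j=0$. Then $w_j\perp u$ and $\sum_jw_jw_j^\top\preccurlyeq D'$. Define
$$\sigma_j=(w_j^\top\tilde B^{-1}w_j)^{1/2},\qquad v_j=\alpha_ju+w_j/\sigma_j,\qquad\Theta=\sum_j\alpha_j\sigma_j^2\|v_j\|^2 .$$
From (17), we obtain
$$\sum_j\alpha_j^2\sigma_j^2\le3,\qquad\Theta\ge\frac{\mathcal T}5,\qquad v_j^\top\tilde B^{-1}v_j\le2,\qquad\sum_j\sigma_j^2v_jv_j^\top\preccurlyeq6uu^\top+2D'\preccurlyeq6R.\tag{18}$$

**Step 2: the potential.** Let $\eta=10^{-10}$, and let $\phi$ satisfy $\phi''(t)=16\tanh(t/16)$. Then $|\phi''|\le16$ and $\max\{0,1-t^2/256\}\le\phi'''(t)\le1$. Set
$$f(x)=\tfrac12x^\top(A+R/4)x+\frac\eta{96}\sum_j\sigma_j^2\,\phi(v_j^\top x)+\ell^\top x,$$
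where $\ell$ is chosen below. This potential is regular. By (18), it belongs to $\mathcal F(A_\circ,B_\circ)$, where
$$A_\circ=A+(\tfrac14-\eta)R,\qquad B_\circ=A+(\tfrac14+\eta)R.$$
We have $A\preccurlyeq A_\circ\preccurlyeq B_\circ\preccurlyeq B$, so $f\in\mathcal F(A,B)$. We also have $8A_\circ\succcurlyeq R$ and $8A_\circ\succcurlyeq\tilde B$.

We apply Section 5 to $f$ with the pair $(A_\circ,B_\circ)$, keeping the symbol $\mathcal T$ for $\mathcal T(A,B)$. Since $B_\circ-A_\circ\preccurlyeq4\eta D$, Lemma 2(c) with $J=I$ gives
$$\Gamma\le2\cdot10^{-5}\,\mathcal T.\tag{19}$$

We choose $\ell$ so that $\rho$ is centered. Let $F^0$ be the potential $F$ obtained for $\ell=0$. By (11), $F(z)=F^0(z+\tau\ell)+\ell^\top z$ up to a constant. The mean of $\rho$ is therefore $-\nabla\Lambda(\ell)$, where
$$\Lambda(\ell)=\log\int e^{-F^0(z)-\ell^\top z}\,dz+\tfrac\tau2\|\ell\|^2 .$$
This function is strongly convex, and we take $\ell$ to be its minimizer. Since $\mathbf E_\rho\nabla F=0$, every $\mu_t$ is then centered.

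**Step 3: the shift of the mean.** Let $\psi(x)=\sum_j\alpha_j\sigma_j^2\,\phi'(v_j^\top x)$. Then
$$u^\top\nabla f(x)=\tfrac54u^\top x+\tfrac\eta{96}\psi(x)+u^\top\ell.$$
The gradient $\nabla f$ has mean zero under $\pi$, and by stationarity also under $\pi_h$. Hence
$$\mathsf W_2(\pi_h,\pi)\ge\big|\mathbf E_{\pi_h}[u^\top x]-\mathbf E_\pi[u^\top x]\big|=\frac\eta{120}\,\big|\mathbf E_{\pi_h}\psi-\mathbf E_\pi\psi\big|.\tag{20}$$

The function $\psi$ is convex, and $\Delta\psi(x)=\sum_j\alpha_j\sigma_j^2\|v_j\|^2\phi'''(v_j^\top x)\le\Theta$. By (18) and the Cauchy–Schwarz inequality, $|z^\top\nabla\psi|\le16(18\,z^\top Rz)^{1/2}$ for all $z$. Thus $\|A_\circ^{-1/2}\nabla\psi\|\le192$. We now follow the expectation of $\psi$ from $\pi$ to $\rho$, then to $\hat\pi$, and then to $\pi_h$.

First, integrate (13), using $\mathbf E_{\rho_s}[\nabla F_s^\top\nabla\psi]=\mathbf E_{\rho_s}\Delta\psi\le\Theta$ together with (5), (10) and (12). This gives
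$$\mathbf E_\rho\psi-\mathbf E_\pi\psi\ge-\tfrac12\tau\Theta-192\cdot0.71\,h\Gamma .$$

Second, for $0\le t\le\tau$ we have $I\preccurlyeq I+t\nabla^2F\preccurlyeq2I$. Apply (5) to the centered function $v_j^\top S_t$ to get
$$\mathbf E_{\mu_t}(v_j^\top x)^2\le4\,v_j^\top A_\circ^{-1}v_j\le32\,v_j^\top\tilde B^{-1}v_j\le64.$$
It follows that $\mathbf E_{\mu_t}\Delta\psi\ge\frac34\Theta$. Since $\psi$ is convex and $a_t\succcurlyeq I$, integrating (6) over $[0,\tau]$ gives
$$\mathbf E_{\hat\pi}\psi-\mathbf E_\rho\psi\ge\tfrac34\tau\Theta .$$

Third, (16) gives $\mathbf E_{\pi_h}\psi-\mathbf E_{\hat\pi}\psi\ge-192\cdot0.82\,h\Gamma$.

Adding the three estimates and using (18) and (19), we find
$$\mathbf E_{\pi_h}\psi-\mathbf E_\pi\psi\ge\frac{h\Theta}8-300\,h\Gamma\ge\Big(\frac1{40}-0.006\Big)h\mathcal T\ge\frac{h\mathcal T}{100}.$$
Together with (20) and the Gaussian example, this proves the lower bound. $\square$

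## 7 Proof of Proposition 1: the spectral formula

Write $U_r=\sum_{j\le r}\omega_j$ and $V_r=(\sum_{j>r}\omega_jb_j)^{1/2}$. Let $P$ be the orthogonal projection onto the span of $u_{r+1},\dots,u_p$. Every admissible $Q$ satisfies
$$\operatorname{tr}Q=\operatorname{tr}(Q(I-P))+\operatorname{tr}(QP)\le U_r+V_r.$$
By Lemma 2(a), $\mathcal T\le\mathcal T_0$.

Now suppose that $D$ is diagonal in the basis $(u_j)$. We may assume $\mathcal T_0>0$. Take $Y=\sum_j\alpha_ju_ju_j^\top$ with $\alpha_j=\min\{1,b_j/\mathcal T_0\}$. For a minimizing $r$, we have $\operatorname{tr}(YD)\le U_r+V_r^2/\mathcal T_0\le\mathcal T_0$. Hence
$$\|YD^{1/2}B^{-1/2}\|_{\sf F}^2=\sum_j\alpha_j^2\omega_j/b_j\le\operatorname{tr}(YD)/\mathcal T_0\le1,$$
so $Y$ is feasible in (1). Taking instead $r=\#\{j:b_j\ge\mathcal T_0\}$, we get
$$\operatorname{tr}(YD)=U_r+V_r^2/\mathcal T_0\ge U_r+V_r-\mathcal T_0/4\ge\tfrac34\mathcal T_0 .\qquad\square$$

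## Reproducibility statement

No result relies on numerical experiments. External results are stated where they are used.

## AI use statement

This note, including its proofs, was written by an AI system and has not been independently refereed.
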